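\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\bE}{\bar{\mathbb{E}}}
\newcommand{\bP}{\bar{\mathbb{P}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ga}{\Gamma}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A short proof of a maximum principle with fractional noise]
{A Short Proof of the Global Maximum Principle for Partially Observed
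Systems with Linear Fractional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the maximum principle of Zheng and Hu for
partially observed systems driven by Brownian motions and by fractional
Brownian motions with Hurst parameter $H\in(1/3,1)$, $H\neq1/2$. As in their
work, the fractional noises enter linearly, the observation drift is bounded,
the coefficients are twice continuously differentiable in the state with the
usual bounds, and square integrable solutions of the adjoint equations are
assumed to be given. The control domain need not be convex. It\^o's formula
for a single process gives the difference of two costs exactly, and no
variational equation is needed for the state or for the Girsanov density.
The proof uses no nilpotency assumption, and it applies whether the
fractional paths are averaged or frozen.
\end{abstract}

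\maketitle

\section{Introduction and problem formulation}

Fix $T>0$ and $H\in(1/3,1)\setminus\{1/2\}$. Let $W,\tilde W$ be Brownian
motions of dimensions $k_1,k_2$, and let $B,\tilde B$ be fractional Brownian
motions of dimensions $m_1,m_2$ with Hurst parameter $H$. All components are
independent. The state $X^u\in\RR^n$ satisfies
\begin{equation}\label{state}
dX^u_t=b(t,X^u_t,u_t)\,dt+\sigma(t,X^u_t,u_t)\,dW_t
+\sum_{j=1}^{m_1}A_j(t)X^u_t\,dB^j_t,\qquad X^u_0=x,
\end{equation}
and it is observed through the $\RR^{k_2}$-valued process
\begin{equation}\label{obs}
d\xi_t=h(t,X^u_t,u_t)\,dt+D(t)\,d\tilde W_t
+\sum_{j=1}^{m_2}C_j(t)\xi_t\,d\tilde B^j_t,\qquad \xi_0=0.
\end{equation}
The fractional integrals are Young integrals if $H>1/2$ and rough integrals
if $H<1/2$. On the basis of the observation, the controller chooses $u_t$ in
a nonempty set $U\subseteq\RR^d$ so as to minimize
\begin{equation}\label{cost}
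J(u)=\mathbb{E}\Big[\Phi(X^u_T)+\int_0^Tf(t,X^u_t,u_t)\,dt\Big].
\end{equation}
The coefficients are deterministic and satisfy the following assumptions.

\begin{enumerate}
\item[{\bf (H1)}] The matrix functions $A_j$ and $C_j$ are smooth on
$[0,T]$. The matrix function $D$ is Borel and invertible, and $D$, $D^{-1}$
are bounded.
\item[{\bf (H2)}] The functions $b$, $\sigma=(\sigma_1,\dots,\sigma_{k_1})$,
$h$, $f$, $\Phi$ are Borel and of class $C^2$ in $x$. The functions
$b_x,b_{xx},\sigma_x,\sigma_{xx},h,h_x,h_{xx},f_{xx},\Phi_{xx}$ are bounded,
and
\[
|b|+|\sigma|+|f_x|\le C(1+|x|+|u|),\qquad |f|\le C(1+|x|^2+|u|^2).
\]
\end{enumerate}
These are the assumptions of Zheng and Hu \cite{ZH}, without the nilpotency
of the $A_j$ and $C_j$ and without continuity in $u$. The bound on $f$, which
makes $J$ finite, is not in their list but is used in their appendix.

The problem has two versions. In the \emph{averaged problem} the expectation
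is taken over all the noises. In the \emph{frozen problem} the paths of
$B,\tilde B$ are fixed and the expectation is taken over the Brownian motions
only. The main result of \cite{ZH}, Theorem 7.4, is a maximum principle for
the averaged problem with $H>1/2$. Its companion, Theorem 7.8, treats the
frozen problem with $H<1/2$. Both assume that the adjoint equations have
solutions. Theorem \ref{main} below makes the same assumption and, under
(H1)--(H2), contains both results.

For It\^o equations, the maximum principle with a nonconvex control domain
and a controlled diffusion is due to Peng \cite{Peng}. Li and Tang \cite{LT}
and Tang \cite{Tang} extended it to partial observation. Systems with
fractional noise were studied in \cite{HHS,BJ}, and fully observed systems
driven by a fixed rough path in \cite{HZ,FHTZ}. The proof in \cite{ZH}
removes the fractional integrals by a linear Doss--Sussmann transformation
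and then follows Peng's scheme. It introduces four variational equations,
expands the state and the Girsanov density to second order, expands the cost,
and uses four duality relations. The resulting estimates occupy a long
appendix.

We keep the transformation and replace the rest. Let $\Delta$ be the exact
difference between the transformed states of a control $u$ and of the optimal
control, let $\rho^u$ be the density of $u$, and let $\alpha,p,P$ be the
adjoint processes. We apply It\^o's formula to
\begin{equation}\label{test}
\rho^u_t\big(\alpha_t+\ip{p_t}{\Delta_t}\big)+\tfrac12\ip{P_t\Delta_t}{\Delta_t}.
\end{equation}
Where the two controls agree, the adjoint equations cancel the resulting
integrand up to $o(|\Delta|^2)$. So it is enough to know that a spike of
length $\eps$ changes the state and the density by $O(\sqrt\eps)$.

The idea of comparing two costs through the exact difference of the states
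is due to Mou and Yong \cite{MY}, who used it for fully observed It\^o
equations. M.~Hu \cite{MHu} corrects the cost process by a similar quadratic
expression, built from the variational processes. Ma, Meng and Tang
\cite{MMT} recently obtained an exact cost identity for fully observed jump
diffusions from the It\^o--Wentzell formula, under higher smoothness
assumptions.

Two points are specific to the present proof. First, the density enters
\eqref{test} only as a factor, so it is never expanded. Second, the Lipschitz
constant of the transformed equation involves $|\Ga_t||\Ga_t^{-1}|$, where
$\Ga$ is the transformation. In \cite{ZH} this factor is absorbed into a
constant, but in the averaged problem it can be unbounded, and results for
uniformly Lipschitz coefficients cannot be quoted. Lemma \ref{apriori} deals
with it by a weighted Gronwall argument. Conditioning on the fractional noise
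for such estimates is a known device for mixed equations \cite{GN,Sh}.

Section 2 fixes the notation and recalls the standard tools. Section 3
describes the transformed problem and proves the moment estimate. Section 4
proves the maximum principle. The appendix is needed only for the averaged
problem with $H<1/2$, a case that goes beyond \cite{ZH}.

\section{Preliminary}

\subsection{Spaces and notation}
We work under a reference probability $\bP$, which is a product measure on
$\Omega=\Omega_1\times\Omega_2$. The first factor carries independent
Brownian motions $W$ and $V$ of dimensions $k_1$ and $k_2$. The second
carries $B$ and $\tilde B$. Let $\FF$ be the usual augmentation of the
filtration generated by these four processes. In the frozen problem,
$\Omega_2$ is replaced by a single point $\omega_2$, chosen outside the null
set on which \eqref{flow} below is not defined. With this convention the two
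problems are treated together.

We write $\|\cdot\|_k$ for the norm of $L^k(\bP)$ and use the operator norm
for matrices. The space $\mathcal S^2$ consists of the adapted c\`adl\`ag
processes whose supremum is in $L^2(\bP)$. The space $\mathcal M^2$ consists
of the progressively measurable processes in $L^2(dt\otimes\bP)$.

The letter $C$ denotes a deterministic constant, which may depend on the
order $k$ of a moment but not on the spike length $\eps$. The letter $\kappa$
denotes a nonnegative process, which may depend on $\eps$, such that
\[
\sup_{\eps,\,t}\|\kappa_t\|_k<\infty\qquad\text{for every }k<\infty .
\]
Both may change from line to line. By H\"older's inequality, sums and
products of processes of type $\kappa$ are again of that type.

The Burkholder--Davis--Gundy and Minkowski inequalities give, for $k\ge2$,
\begin{equation}\label{bdg}
\Big\|\sup_{r\le t}\Big|\int_0^ra_s\,ds+\int_0^rc_s\,dW_s\Big|\Big\|_k^2
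\le C\int_0^t\big(\|a_s\|_k^2+\|c_s\|_k^2\big)\,ds ,
\end{equation}
and the same holds with $V$ in place of $W$.

\subsection{Pathwise integrals and linear equations}
The following facts can be found in \cite{FH,FV}. Let $|\cdot|_{\gamma;[s,t]}$
be the H\"older seminorm, and put $|\cdot|_\gamma=|\cdot|_{\gamma;[0,T]}$.
For $\gamma>1/2$, Young's inequality for matrix-valued paths reads
\begin{equation}\label{young}
\Big|\int_s^tE\,dK-E_s(K_t-K_s)\Big|
\le c_\gamma|E|_{\gamma;[s,t]}|K|_{\gamma;[s,t]}(t-s)^{2\gamma},
\end{equation}
where we may take $c_\gamma\ge1$. It also holds with the factors in the
opposite order. For $\gamma<H$, Fernique's theorem gives $c>0$ with
$\bE\exp(c|B|_\gamma^2)<\infty$.

Put $K_t=\sum_j\int_0^tA_j\,dB^j$ and consider
\begin{equation}\label{flow}
d\Ga_t=-\Ga_t\,dK_t,\qquad
d\Lambda_t=-\sum_j\Lambda_tC_j(t)\,d\tilde B^j_t,\qquad \Ga_0=I,\quad\Lambda_0=I.
\end{equation}
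For $H<1/2$ these equations are driven by the canonical geometric lifts of
$B$ and $\tilde B$. For almost every $\omega_2$ they have unique global
solutions, which are adapted and H\"older continuous of every order below
$H$. By the product rule the solutions are invertible, and
$d\Ga_t^{-1}=(dK_t)\,\Ga_t^{-1}$.

\section{The transformed system and its control problem}

\subsection{The transformation}
Following \cite{ZH}, put $Y^u=\Ga X^u$ and $\zeta=\Lambda\xi$, and define
\begin{gather*}
\hat b(t,y,u)=\Ga_tb(t,\Ga_t^{-1}y,u),\qquad
\hat\sigma(t,y,u)=\Ga_t\sigma(t,\Ga_t^{-1}y,u),\\
\hat h(t,y,u)=D^{-1}(t)h(t,\Ga_t^{-1}y,u),\qquad
\hat f(t,y,u)=f(t,\Ga_t^{-1}y,u),\qquad \hat\Phi(y)=\Phi(\Ga_T^{-1}y).
\end{gather*}
The fractional integrals cancel in the product rule. Under the reference
probability, the problem becomes
\begin{align}
dY^u_t&=\hat b(t,Y^u_t,u_t)\,dt+\hat\sigma(t,Y^u_t,u_t)\,dW_t,\qquad Y^u_0=x,
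\label{Y}\\
d\rho^u_t&=\rho^u_t\ip{\hat h(t,Y^u_t,u_t)}{dV_t},\qquad \rho^u_0=1,
\label{rho}\\
J(u)&=\bE\Big[\rho^u_T\hat\Phi(Y^u_T)+\int_0^T\rho^u_t\hat f(t,Y^u_t,u_t)\,dt\Big].
\label{J}
\end{align}
The theorems of \cite{ZH} are statements about \eqref{Y}--\eqref{J}, and we
take these equations as the precise meaning of \eqref{state}--\eqref{cost}.
Our $\rho^u$ is their $\tilde\rho^u$.

To recover the observation, apply Girsanov's theorem for each $\omega_2$.
Under $\rho^u_T\,d\bP$, the processes $W$ and $\tilde W=V-\int\hat h\,dt$
form a Brownian motion independent of $(B,\tilde B)$, whose law is unchanged.
The process $\zeta=\int\Lambda D\,dV$ then solves the transformed observation
equation $d\zeta=\Lambda h\,dt+\Lambda D\,d\tilde W$. In particular, $\zeta$
and $\xi=\Lambda^{-1}\zeta$ do not depend on the control.

The information of the controller will be an arbitrary fixed subfiltration
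$\GG=(\cG_t)$ of $\FF$, for example the one generated by $\zeta$, by $\xi$ or
by $V$. A control is \emph{admissible} if it is $U$-valued and
$\GG$-progressively measurable, and $\sup_t\|u_t\|_k<\infty$ for every
$k<\infty$. Since $\hat h$ is bounded, $\sup_t\rho^u_t$ and $1/\rho^u_T$ have
all moments. Hence the moment condition is the same under $\rho^u_T\,d\bP$.

\subsection{The transformed state equation}
The next lemma is all that we need to know about the fractional noise. For
$H>1/2$ it is a familiar estimate; compare \cite{HN}.

\begin{lemma}\label{growth}
Assume {\rm (H1)}. There is a nondecreasing process $\ell$, depending only on
$\omega_2$, with $\ell_0=0$ and $\bE e^{k\ell_T}<\infty$ for every $k$, such
that
\begin{equation}\label{G}
|\Ga_t^{-1}\Ga_s|+|\Ga_s^{-1}\Ga_t|\le Ce^{\ell_t-\ell_s},
\qquad 0\le s\le t\le T.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The frozen problem.} Take $\ell=0$. The bound holds because $\Ga$ and
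$\Ga^{-1}$ are fixed continuous functions.

\emph{The averaged problem with $H\in(1/2,1)$.} Fix $\gamma\in(1/2,H)$ and
put $L=(3c_\gamma|K|_\gamma)^{1/\gamma}$. Let $E_r$ be either
$\Ga_s^{-1}\Ga_r$ or $\Ga_r^{-1}\Ga_s$. Then $E_s=I$, and $dE=-E\,dK$ or
$dE=(dK)E$. With $\theta=(t-s)^\gamma|E|_{\gamma;[s,t]}$ we have
$|E|\le1+\theta$ on $[s,t]$, so \eqref{young} gives
\[
\theta\le c_\gamma|K|_\gamma(t-s)^\gamma(1+2\theta).
\]
If $L(t-s)\le1$, it follows that $\theta\le1$ and $|E_t|\le2$. A general
interval splits into at most $1+L(t-s)$ such pieces, and multiplying the
bounds gives \eqref{G} with $\ell_t=Lt$. By \eqref{young},
$L\le C|B|_\gamma^{1/\gamma}$. Since $1/\gamma<2$, Fernique's theorem shows
that $L$ has all exponential moments.

The averaged problem with $H\in(1/3,1/2)$ is treated in the appendix.
\end{proof}

Taking $s=0$ shows that $\sup_t(|\Ga_t|+|\Ga_t^{-1}|)$ has all moments.
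\emph{The transformed coefficients therefore satisfy the bounds in
{\rm (H2)}, with the constants replaced by a random variable having all
moments.}

\begin{lemma}\label{apriori}
Assume {\rm (H1)}. Let $z\in\RR^n$, and let $a$, $c$, $\phi\geq0$ be
progressively measurable processes with
\[
Z_t=z+\int_0^t\Ga_sa_s\,ds+\int_0^t\Ga_sc_s\,dW_s,\qquad
|a_s|+|c_s|\le C|\Ga_s^{-1}Z_s|+\phi_s .
\]
Then, for every $k\ge2$,
\[
\Big\|\sup_{t\le T}|Z_t|\Big\|_k^2\le C\Big(|z|^2+\int_0^T\|\phi_s\|_{2k}^2\,ds\Big).
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Fix $\omega_2$, write
$\|\cdot\|_*$ for the norm of $L^k(\Omega_1)$, and put
\[
\mathcal I=|z|^2+\int_0^T\|\phi_s\|_*^2\,ds,\qquad
m(t)=e^{-2\ell_t}\|\Ga_t^{-1}Z_t\|_*^2 .
\]
Now $\Ga$ and $\Ga^{-1}$ are bounded deterministic functions. For almost
every $\omega_2$, the classical moment estimate for It\^o equations shows
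that $m$ is bounded, and we may write
\[
\Ga_t^{-1}Z_t=\Ga_t^{-1}z+\int_0^t\Ga_t^{-1}\Ga_sa_s\,ds
+\int_0^t\Ga_t^{-1}\Ga_sc_s\,dW_s .
\]
By \eqref{bdg} and \eqref{G}, $m(t)\le C\mathcal I+C\int_0^tm(s)\,ds$, where
$C$ does not depend on $\omega_2$. Gronwall's lemma gives $m\le C\mathcal I$.
Applying \eqref{bdg} to $Z$ itself, with $|\Ga_s|\le Ce^{\ell_T}$, we get
\[
\Big\|\sup_{t\le T}|Z_t|\Big\|_*^2\le Ce^{4\ell_T}\mathcal I .
\]
Take the norm of $L^{k/2}(\Omega_2)$ on both sides. The right side is then at
most $C\|e^{4\ell_T}\|_k\|\mathcal I\|_k$. Finally,
$\|\mathcal I\|_k\le|z|^2+\int_0^T\|\phi_s\|_{2k}^2\,ds$ by the inequalities
of Minkowski and Jensen.
\end{proof}

Let $u$ be admissible. Up to the first time that $|\Ga|+|\Ga^{-1}|$ reaches a
given level, \eqref{Y} has uniformly Lipschitz coefficients. Hence it has a
unique continuous adapted solution on $[0,T]$. Lemma \ref{apriori} with
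$\phi=C(1+|u|)$ shows that $\sup_t|Y^u_t|$ has all moments, so $J(u)$ is
finite.

\section{The maximum principle}

Throughout this section (H1)--(H2) hold, $\bar u$ is an optimal control, and
$\bar Y,\bar\rho$ are its state and density.

\subsection{Variation}
Fix $v\in U$, $\tau\in[0,T)$ and $G\in\cG_\tau$. For $0<\eps<T-\tau$ put
$S=[\tau,\tau+\eps)\times G$, and let $u^\eps$ equal $v$ on $S$ and $\bar u$
elsewhere. This control is admissible. Write $Y^\eps,\rho^\eps$ for its state
and density, and put $\Delta^\eps=Y^\eps-\bar Y$.

\begin{lemma}\label{spike}
We have $|\Delta^\eps|+|\rho^\eps-\bar\rho|\le\sqrt\eps\,\kappa$.
\end{lemma}

\begin{proof}
By (H2), Lemma \ref{apriori} applies to $\Delta^\eps$ with $z=0$ and
\[
\phi=C(1+|\Ga^{-1}\bar Y|+|\bar u|+|v|)\mathbf 1_S\le\kappa\mathbf 1_S .
\]
This gives the bound on $\Delta^\eps$. The process $r=\rho^\eps-\bar\rho$ is
an integral against $V$, and its integrand is bounded by
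$C|r|+C\bar\rho\,(|\Ga^{-1}\Delta^\eps|+\mathbf 1_S)$. By \eqref{bdg},
$\|r_t\|_k^2\le C\eps+C\int_0^t\|r_s\|_k^2\,ds$, and Gronwall's lemma
completes the proof.
\end{proof}

\subsection{Adjoint equations and the maximum principle}
The Hamiltonian is
\[
\cH(t,y,u)=\hat f(t,y,u)+\ip{p_t}{\hat b(t,y,u)}
+\sum_j\ip{q^j_t}{\hat\sigma_j(t,y,u)}+\ip{\beta_t}{\hat h(t,y,u)} .
\]
A bar denotes the value of a \emph{transformed} coefficient, or of $\cH$, at
$(t,\bar Y_t,\bar u_t)$. For example, $\bar b_y=\hat b_y(t,\bar Y_t,\bar u_t)$
is a Jacobian matrix. The adjoint equations are
\begin{align}
-d\alpha&=\big(\bar f+\ip{\beta}{\bar h}\big)dt-\ip{\beta}{dV}-dN,
&\alpha_T&=\hat\Phi(\bar Y_T),\label{alpha}\\
-dp&=\big(\bar\cH_y+\tilde q\,\bar h\big)dt-\sum_jq^jdW^j-\tilde q\,dV-dM,
&p_T&=\hat\Phi_y(\bar Y_T),\label{p}\\
-dP&=F\,dt-\sum_jQ^jdW^j-dR,
&P_T&=\bar\rho_T\hat\Phi_{yy}(\bar Y_T),\label{P}
\end{align}
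where $\tilde q$ is an $n\times k_2$ matrix and
\begin{align*}
F={}&\bar\rho\big(\bar\cH_{yy}+\tilde q\,\bar h_y+\bar h_y^\top\tilde q^\top\big)
+\bar b_y^\top P+P\bar b_y\\
&+\sum_j\big(\bar\sigma_{j,y}^\top P\bar\sigma_{j,y}
+\bar\sigma_{j,y}^\top Q^j+Q^j\bar\sigma_{j,y}\big).
\end{align*}
As in \cite{ZH}, we assume that solutions are given.

\begin{enumerate}
\item[{\bf (A)}] Equations \eqref{alpha}--\eqref{P} hold with
$\alpha,p,P\in\mathcal S^2$, with $\beta,q,\tilde q,Q\in\mathcal M^2$, and
with square integrable martingales $N,M,R$. Moreover, $N$ is orthogonal to
$V$, $M$ is orthogonal to $W$ and $V$, and $R$ is orthogonal to $W$.
\end{enumerate}
Taking the symmetric parts of $P,Q^j,R$ preserves \eqref{P} and the quadratic
form of $P$. So we may assume that these matrices are symmetric.

For $z\in\RR^n$ and $w\in U$, put
$\delta b=\hat b(t,\bar Y_t+z,w)-\bar b$, and define $\delta\sigma_j$,
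$\delta h$, $\delta f$ and $\delta\cH$ in the same way. For $r\in\RR$, set
\begin{align*}
\cA_t(z,w)&=\delta\cH-\ip{\bar\cH_y}{z}+\ip{\tilde q\,\delta h}{z},\\
\cB_t(z,w)&=\ip{Pz}{\delta b}+\sum_j\Big(\ip{Q^jz}{\delta\sigma_j}
+\tfrac12\ip{P\delta\sigma_j}{\delta\sigma_j}\Big)-\tfrac12\ip{Fz}{z},\\
\cK_t(z,r,w)&=r\cA_t(z,w)+\cB_t(z,w),\\
\cT(z,r)&=r\big(\hat\Phi(\bar Y_T+z)-\alpha_T-\ip{p_T}{z}\big)
-\tfrac12\ip{P_Tz}{z}.
\end{align*}
The function $\cK$ is affine in the adjoint processes, which are dominated by
\[
\Pi=1+|\beta|+|p|+|q|+|\tilde q|+|P|+|Q|\in L^2(dt\otimes\bP).
\]
Hence, by the transformed bounds (H2), \emph{$\cK$ and its gradient in
$(z,r)$ are bounded by $\kappa\Pi$ whenever $|z|+|r|+|w|\le\kappa$.}

\begin{lemma}\label{identity}
Assume {\rm (A)}. For every admissible $u$, with $\Delta=Y^u-\bar Y$ and
$\rho=\rho^u$,
\begin{equation}\label{exact}
J(u)-J(\bar u)=\bE\Big[\int_0^T\cK_t(\Delta_t,\rho_t,u_t)\,dt
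+\cT(\Delta_T,\rho_T)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Evaluate all the increments $\delta$ at $(z,w)=(\Delta_t,u_t)$, so that
\[
d\Delta=\delta b\,dt+\sum_j\delta\sigma_j\,dW^j,\qquad
d\rho=\rho\ip{\bar h+\delta h}{dV}.
\]
Both processes are continuous, so there are no jump terms in the product
rules below. By \eqref{alpha} and \eqref{p}, the process
$\Psi=\alpha+\ip{p}{\Delta}$ has drift
\[
-\bar f-\ip{\beta}{\bar h}-\ip{\bar\cH_y+\tilde q\,\bar h}{\Delta}
+\ip{p}{\delta b}+\sum_j\ip{q^j}{\delta\sigma_j},
\]
and $d[\Psi,\rho]=\rho\ip{\beta+\tilde q^\top\Delta}{\bar h+\delta h}\,dt$.
The terms containing $\bar h$ cancel in the drift of $\rho\Psi$, which is
therefore $\rho\,(\cA-\bar f-\delta f)$. By \eqref{P}, the drift of
$\frac12\ip{P\Delta}{\Delta}$ is $\cB$. Consequently
\[
\rho_t\Psi_t+\tfrac12\ip{P_t\Delta_t}{\Delta_t}
+\int_0^t\big(\rho_s\hat f(s,Y^u_s,u_s)-\cK_s(\Delta_s,\rho_s,u_s)\big)\,ds
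\]
is a local martingale starting from $\alpha_0$. Its supremum is integrable,
because $\alpha,p,P\in\mathcal S^2$, the suprema of $\rho$ and $|\Delta|$
have all moments, and the integrand is bounded by $\kappa\Pi$. So it is a
martingale.

At time $T$ the first two terms add up to
$\rho_T\hat\Phi(Y^u_T)-\cT(\Delta_T,\rho_T)$. Taking expectations shows that
$J(u)-\bE\alpha_0$ equals the right side of \eqref{exact}. That side vanishes
for $u=\bar u$, so $\bE\alpha_0=J(\bar u)$.
\end{proof}

The quantity in the maximum principle is
\begin{equation}\label{Theta}
\Theta_t=\cK_t(0,\bar\rho_t,v)
=\bar\rho_t\big(\cH(t,\bar Y_t,v)-\cH(t,\bar Y_t,\bar u_t)\big)
+\tfrac12\operatorname{tr}\big\{\Sigma_t^\top\Ga_t^\top P_t\Ga_t\Sigma_t\big\},
\end{equation}
where
$\Sigma_t=\sigma(t,\Ga_t^{-1}\bar Y_t,v)-\sigma(t,\Ga_t^{-1}\bar Y_t,\bar u_t)$.

\begin{lemma}\label{expansion}
Assume {\rm (A)}. As $\eps\downarrow0$,
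\[
J(u^\eps)-J(\bar u)=\bE\Big[\mathbf 1_G\int_\tau^{\tau+\eps}\Theta_t\,dt\Big]+o(\eps).
\]
\end{lemma}

\begin{proof}
We use \eqref{exact} with $u=u^\eps$.

\emph{On the spike.} The mean value theorem and Lemma \ref{spike} give
$|\cK(\Delta^\eps,\rho^\eps,v)-\Theta|\le\sqrt\eps\,\kappa\Pi$. By the
Cauchy--Schwarz inequality, the integral of this error over $S$ is at most
\[
C\eps\Big(\bE\int_\tau^{\tau+\eps}\Pi_t^2\,dt\Big)^{1/2}=o(\eps).
\]

\emph{Off the spike.} Here $u^\eps=\bar u$. Fix $(t,\omega)$ and put
$\mathcal Q(z)=\frac12\ip{\bar\cH_{yy}z}{z}+\ip{\tilde q\,\bar h_yz}{z}$.
Taylor's formula and the definition of $F$ give
\[
\cA_t(z,\bar u_t)=\mathcal Q(z)+o(|z|^2),\qquad
\cB_t(z,\bar u_t)=-\bar\rho_t\mathcal Q(z)+o(|z|^2).
\]
Therefore
\begin{equation}\label{flat}
\cK_t(z,r,\bar u_t)=o(|z|^2)\qquad\text{as }(z,r)\to(0,\bar\rho_t).
\end{equation}
Write $\cK(\Delta^\eps,\rho^\eps,\bar u)=\eta^\eps|\Delta^\eps|^2$, with
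$\eta^\eps=0$ where $\Delta^\eps=0$. By Lemma \ref{spike} and \eqref{flat},
$\eta^\eps\to0$ in $dt\otimes\bP$-measure. For $w=\bar u_t$ we also have
\[
|\delta b|+|\delta\sigma_j|+|\delta h|\le\kappa|z|,\qquad
|\delta\cH-\ip{\bar\cH_y}{z}|\le\kappa\Pi|z|^2,\qquad |F|\le\kappa\Pi ,
\]
so $|\eta^\eps|\le\kappa\Pi$. Thus $\eta^\eps$ is bounded in
$L^{3/2}(dt\otimes\bP)$, and by uniform integrability it tends to zero in
$L^{4/3}(dt\otimes\bP)$. H\"older's inequality and Lemma \ref{spike} yield
\[
\bE\int_0^T|\eta^\eps_t||\Delta^\eps_t|^2\,dt
\le C\eps\,\|\eta^\eps\|_{L^{4/3}(dt\otimes\bP)}=o(\eps).
\]

\emph{At the terminal time.} The terminal conditions in
\eqref{alpha}--\eqref{P} and Taylor's formula give $\cT(z,r)=o(|z|^2)$ as
$(z,r)\to(0,\bar\rho_T)$, and
$|\cT(\Delta^\eps_T,\rho^\eps_T)|\le\kappa_T|\Delta^\eps_T|^2$. The preceding
argument, now on $(\Omega,\bP)$, shows that
$\bE|\cT(\Delta^\eps_T,\rho^\eps_T)|=o(\eps)$.
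\end{proof}

\begin{theorem}\label{main}
Let $H\in(1/3,1)\setminus\{1/2\}$, let {\rm (H1)--(H2)} hold, and let $\GG$
be a subfiltration of $\FF$. Consider the problem \eqref{Y}--\eqref{J},
either averaged or frozen at a point $\omega_2$ outside a null set. Let
$\bar u$ be optimal among the admissible controls, and assume that the
adjoint equations have solutions as in {\rm (A)}. Then, for every $v\in U$,
\[
\bE\Big[\bar\rho_t\big(\cH(t,\bar Y_t,v)-\cH(t,\bar Y_t,\bar u_t)\big)
+\tfrac12\operatorname{tr}\big\{\Sigma_t^\top\Ga_t^\top P_t\Ga_t\Sigma_t\big\}
\,\Big|\,\cG_t\Big]\ge0
\]
for almost every $t$, $\bP$-almost surely, with $\Sigma$ as in \eqref{Theta}.
\end{theorem}

\begin{proof}
Since $|\Theta|\le\kappa\Pi$, the map $t\mapsto\Theta_t$ is Bochner
integrable with values in $L^1(\bP)$. By Lebesgue's differentiation theorem,
for almost every $\tau$,
\[
\frac1\eps\int_\tau^{\tau+\eps}\Theta_t\,dt\longrightarrow\Theta_\tau
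\quad\text{in }L^1(\bP).
\]
For such $\tau$ and every $G\in\cG_\tau$, optimality and Lemma
\ref{expansion} give
\[
0\le\lim_{\eps\downarrow0}\frac{J(u^\eps)-J(\bar u)}{\eps}
=\bE[\mathbf 1_G\Theta_\tau].
\]
Hence $\bE[\Theta_\tau\,|\,\cG_\tau]\ge0$ almost surely.
\end{proof}

\begin{remark}
Theorem 7.4 of \cite{ZH} is the averaged case with $H>1/2$, and Theorem 7.8
is the frozen case with $H<1/2$, with $\GG$ the observation filtration. Three
details should be noted when comparing the statements.
\begin{enumerate}
\item[(i)] In Section 7 of \cite{ZH}, the symbol $\zeta$ stands both for the
transformed observation and for the Brownian motion that we call $V$. They
coincide when $\Lambda D=I$. Since $\GG$ is arbitrary, Theorem \ref{main}
covers the filtration of either process.
\item[(ii)] Substituting $\bar b_y=\Ga b_x\Ga^{-1}$ and the analogous
formulas in \eqref{alpha}--\eqref{P} gives the adjoint equations of
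\cite{ZH}. The notation $\bar\cH_y$, $\bar\cH_{yy}$ fixes the position of the
transposes and the meaning of the vector-valued Hessians. In particular, the
matrix $\bar\sigma_X$ printed in their equation for $p$ is to be transposed.
\item[(iii)] In \cite{ZH} the adjoint processes have moments of some order at
least two, and all of $N,M,R$ are orthogonal to both Brownian motions.
Assumption (A) is weaker. It lets $N$ contain an integral against $W$, and
$R$ an integral against $V$.
\end{enumerate}
\end{remark}

\section{Appendix}

\emph{Proof of Lemma \ref{growth} for the averaged problem with
$H\in(1/3,1/2)$.} Fix $\lambda\in(1/H,3)$. For a geometric rough path
$\mathbf x$, let $\|\mathbf x\|_{s,t}$ be its homogeneous $\lambda$-variation
norm on $[s,t]$. Let $\mathbf B$ be the lift of $B$. We use three standard
deterministic estimates \cite[Sections 9.4, 10.6 and 10.7]{FV}.
\begin{enumerate}
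\item[(a)] The joint lift of $r\mapsto(r,B_r)$ has norm at most
$C(t-s+\|\mathbf B\|_{s,t})$ on $[s,t]$.
\item[(b)] The integral along $\mathbf x$ of a smooth one-form, bounded
together with its derivatives, is a geometric rough path of norm at most
$C(\|\mathbf x\|_{s,t}\vee\|\mathbf x\|_{s,t}^\lambda)$ on $[s,t]$.
\item[(c)] The solution of a linear equation with constant coefficients,
driven by $\mathbf x$ and started from $y$ at time $s$, is bounded on $[s,t]$
by $C(1+|y|)\exp(C\|\mathbf x\|_{s,t}^\lambda)$.
\end{enumerate}
By (a) and (b), the lift of $K=\sum_j\int A_j\,dB^j$ has bounded norm on the
intervals where $\|\mathbf B\|_{s,t}\le1$. Applying (c) to $dE=-E\,dK$ and
$dE=(dK)E$, we find a deterministic $c\ge1$ such that
\begin{equation}\label{local}
|\Ga_t^{-1}\Ga_s|\vee|\Ga_s^{-1}\Ga_t|\le c
\qquad\text{whenever }\|\mathbf B\|_{s,t}\le1 .
\end{equation}

Define
\[
t_0=0,\qquad t_{i+1}=\inf\{t>t_i:\|\mathbf B\|_{t_i,t}\ge1\}\wedge T,\qquad
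\nu=\sup\{i:t_i<T\}.
\]
The theorem of Cass, Litterer and Lyons \cite{CLL}, in the form given in
\cite{FR}, provides $\theta>1$ and $c'>0$ such that
$\bP(\nu>i)\le C\exp(-c'i^\theta)$ for all $i$. So $\nu$ has all exponential
moments. Put
\[
\ell_t=(\log c)\,\#\{1\le i\le\nu:t_i\le t\}.
\]
Cutting $[s,t]$ at the points $t_i$ and using \eqref{local} on each piece
gives \eqref{G} with $C=2c$. \qed

\end{document}
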